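\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{The cost of distributed non-convex finite-sum optimization over every directed network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines, up to logarithmic factors, the cost of finding a stationary point of a smooth non-convex finite sum stored across a network. The network is any strongly connected directed graph, the local datasets have any sizes, and every link and every component gradient has its own price. Let $P(\delta)$ be the least price of a single random linear poll that estimates the mean of unit vectors, one per sample, with root-mean-square error $\delta$. We prove that for small $\epsilon$ the optimal cost of reaching $\E\|\nabla f\|^2\le\epsilon$ is $\widetilde\Theta\big(\frac{L\Delta}{\epsilon}\sup_\delta\delta P(\delta)\big)$. The upper bound is attained by a single-loop method with nested snapshots. The lower bound holds for all randomized adaptive protocols, even with messages of unlimited size. The theorem also describes all jointly attainable link and gradient budgets, and shows that a network and its reverse are equally hard. Finally, we give two networks with the same distances and minimum cuts between agents whose optimal costs differ by a polynomial factor. On the cheaper one, the optimal polls must give negative weights to some gradients.
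\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} distributed finite-sum optimization, $n$ agents hold $M$ samples in total and look for a stationary point of their average loss. They spend two resources: evaluations of component gradients and transmissions over links. The basic question is how much of each is needed on the network at hand.

D-GET \cite{dget} and GT-SARAH \cite{gtsarah} reduce the first resource by combining variance reduction with gradient tracking. Jiang, Zeng, Sun and Chen \cite{gtvr} proposed GT-VR, a single-loop method based on SVRG snapshots \cite{svrg}. They allow directed graphs and unequal local datasets, and they count both gradients and transmissions across all agents. Their bounds are proportional to $pM/\epsilon$ and $|\mathcal E|/\epsilon$, where $p$ is the snapshot probability and $\mathcal E$ is the set of links. Their conditions require a mixing rate $\rho^2<1/3$ and force $p>1/2$. Later methods attain $\mathcal O(M+\sqrt M/\epsilon)$ gradients with better round complexity \cite{destress,dearest}, and this gradient count is optimal even when every component is smooth \cite{peng}.

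Much less is known about the transmissions needed on a given network. Lower bounds on rounds \cite{dearest,metelev} concern a worst network with a prescribed spectral parameter, and a round may use every link. Token methods \cite{walkman,hendrikx} count single transmissions, but for particular routing rules. The closest result is due to Tyurin \cite{tyurin}, who characterizes the optimal time on a given graph by minimum cuts. There the bandwidths are symmetric, only the average function is assumed smooth, and the lower bound is for zero-respecting methods. Smoothness of the components changes the problem, because most agents may then be skipped in most iterations. Direction changes it again, because the agents that are cheap to reach need not be the ones that are cheap to hear from.

This paper makes three contributions.
\begin{itemize}
\item[(1)] For every strongly connected directed network and all prices of links and gradients, we prove upper and lower bounds that match up to logarithmic factors (Theorem \ref{main}). They reduce the optimization problem to one non-adaptive linear estimate of a mean. Thus adaptivity, local steps, network coding and long messages can save only logarithmic factors in the worst case.
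\item[(2)] We deduce the region of attainable link and gradient budgets, and a duality between a network and its reverse. In the setting of \cite{gtvr}, and for every $\rho<1$, we obtain $\widetilde{\mathcal O}(n+\sqrt{n/(1-\rho)}/\epsilon)$ transmissions together with the network-independent gradient count $\widetilde{\mathcal O}(M+\sqrt M/\epsilon)$.
\item[(3)] We construct two networks that differ only in how the uplink is matched to the downlink, and whose optimal costs differ by a factor $\widetilde\Omega(n^{1/8})$ (Theorem \ref{gap}).
\end{itemize}

Several ingredients come from earlier work. Nested snapshots are due to \cite{snvrg}, their binary arrangement appears in \cite{asi}, and we use the descent inequality of \cite{page}. Our hard function follows the gated chains of \cite{carmon,peng}. Spreading a hidden direction over the components is the idea of \cite{peng}, and random frames serve that purpose in \cite{wu}. Following information along a graph of oracle calls is as in \cite{woodworth}. Worst-case linear mean estimation from a random subset was studied in \cite{cvv} for a given sampling distribution. The new steps are to hide an \emph{arbitrary} configuration of vectors in each stage of the chain, to extract a cheap rooted poll from any protocol that passes the stages, and to close the gap by minimax duality.

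Section \ref{prelim} collects notation. Section \ref{design} describes the problem and the algorithm, and Section \ref{results} states the results. Section \ref{analysis} proves the main theorem, with one construction deferred to the appendix. Section \ref{example} treats the two networks, and Section \ref{concl} concludes.

\section{Notations and Preliminaries}\label{prelim}
\subsection{Mathematical notations}
The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is the all-ones vector, and $e_a$ is a coordinate vector. For a vector $\theta$ and a set $A$ of indices, $\theta(A)=\sum_{a\in A}\theta_a$, and $\supp\theta$ is the set of indices of nonzero entries. Every node is considered reachable from itself. A tilde on $\mathcal O$, $\Omega$ or $\Theta$ hides powers of $\log M$ only.

\subsection{Two standard facts}
\begin{proposition}\label{facts}
\begin{itemize}
\item[(1)] If $X,Y$ are nonempty compact convex subsets of Euclidean spaces and $b$ is bilinear, then $\min_X\max_Yb=\max_Y\min_Xb$.
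\item[(2)] Let $U:\R^M\to\R^{d'}$, $d'>M$, be a uniformly random linear isometry. Fix a subspace $Z$ and a vector $z\perp Z$ with $\|z\|\le1$. Let $y$, with $\|y\|\le1$, be a function of the restriction $U|_Z$ and of randomness independent of $U$. Then $\mathbb P(\langle Uz,y\rangle>1/25)\le625/(d'-M)$.
\end{itemize}
\end{proposition}
Part (1) is the minimax theorem. Part (2) is Chebyshev's inequality: given $U|_Z$, the vector $Uz$ is uniform on a sphere of radius $\|z\|$ in a subspace of dimension at least $d'-M$.

\section{Problem Description and Distributed Solver Design}\label{design}
We consider
\begin{equation}\label{problem}
\min_{x\in\R^d}f(x)=\frac1n\sum_{i=1}^n\frac1{m_i}\sum_{j=1}^{m_i}f_{i,j}(x)=\sum_{a\in\cS}\mu_af_a(x),\qquad n\ge2.
\end{equation}
Here $\cS$ is the set of the $M=\sum_im_i$ samples. The sample $a=(i,j)$ has \emph{owner} $i$ and weight $\mu_a=1/(nm_i)$. Put
\[
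\mu_*=\min_a\mu_a,\qquad H=\lfloor\log_2(1/\mu_*)\rfloor+1,\qquad\lambda=\lfloor\log_2n\rfloor+1.
\]
Since $M\le1/\mu_*\le M^2$, we have $H=\Theta(\log M)$.

The network is a finite strongly connected directed graph $\mathcal G=(\mathcal V,\mathcal E)$. Its nodes are the $n$ agents and possibly some relays without data. One transmission over a link $e$ has price $\pi_e\ge0$, and one oracle call for $f_a$ has price $\pi_a\ge0$. We write $\dist(u,w)$ for the least price of a directed path from $u$ to $w$.

\begin{remark}
Unit prices on samples give the gradient count of \cite{gtvr}, and unit prices on links give its communication count. A wireless broadcast or an over-the-air sum is modelled by a priced link between two relays, with free links from the transmitters and to the receivers.
\end{remark}

Fix a node $o$, called the \emph{hub}. For $A\subseteq\cS$ define
\[
\varphi_o(A)=\pi(A)+\min_{F^+}\pi(F^+)+\min_{F^-}\pi(F^-).
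\]
Here $F^+$ ranges over link sets through which $o$ reaches all owners of samples in $A$, and $F^-$ over link sets through which all these owners reach $o$. Both minima are attained by trees, and $\varphi_o(A\cup A')\le\varphi_o(A)+\varphi_o(A')$. Let $I_o$ be the expression $\varphi_o(\cS)$ without its $F^+$ term. It is the price of collecting one full gradient at a point that everyone already knows.

A \emph{family} $v=(v_a)_{a\in\cS}$ consists of $M$ vectors in a Euclidean space, which we may take to be $\R^M$. Its mean is $\bar v=\sum_a\mu_av_a$. It is a \emph{unit family} if $\|v_a\|\le1$ for all $a$.

\begin{definition}
A poll of accuracy $\delta$ is a random vector $\theta\in\R^M$, taking finitely many values, such that
\[
\E\Big\|\sum_a\theta_av_a-\bar v\Big\|^2\le\delta^2\quad\text{for every unit family }v.
\]
Its price is the largest value taken by $\varphi_o(\supp\theta)$. The least price of a poll of accuracy $\delta$ is denoted by $P_o(\delta)$.
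\end{definition}
A poll may be biased, and its weights may be dependent and negative. Testing on an orthonormal family shows that a poll of accuracy $\delta<\mu_*$ must sometimes have full support. Since $\theta=\mu$ is exact,
\begin{equation}\label{exact}
P_o(\delta)=\varphi_o(\cS)\qquad\text{for }\delta<\mu_*.
\end{equation}

Algorithm \ref{alg} uses polls to estimate the change of the gradient since a snapshot. Let $h(k)$ be the largest number in $\{1,2,4,\dots,2^H\}$ that divides $k$, and put $\delta_h=1/(hH)$.

\begin{algorithm}[H]
\caption{Variance reduction by nested polls}\label{alg}
\begin{algorithmic}[1]
\State Input: a hub $o$; a poll of accuracy $\delta_h$ for each $h=1,2,4,\dots,2^{H-1}$; $N$; $x^0=0$.
\For{$k=0,\dots,N-1$}
\State Set $h=h(k)$. If $h=2^H$, collect $g^k=\nabla f(x^k)$ at the hub.
\State Otherwise draw a fresh $\theta^k$ from the poll of accuracy $\delta_h$, and form at the hub
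\[
g^k=g^{k-h}+\sum_a\theta^k_a\big(\nabla f_a(x^k)-\nabla f_a(x^{k-h})\big).
\]
\State Set $x^{k+1}=x^k-g^k/(2L)$.
\EndFor
\State Output a uniformly random one of $x^0,\dots,x^{N-1}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{impl}
The polls are drawn from a shared seed. The two points travel down the tree $F^+$, and partial sums travel up the tree $F^-$. Every transmission is one vector in $\R^d$. An iteration that involves the samples $A$ costs at most $2\varphi_o(A)$, and iteration $0$ costs $I_o$. The hub stores $\mathcal O(H)$ vectors, and no other node stores a vector between iterations.
\end{remark}

\section{Complexity Results}\label{results}
\begin{assumption}\label{ass}
Every $\nabla f_a$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$. The dimension $d$ is arbitrary.
\end{assumption}

We compare Algorithm \ref{alg} with the following class of methods.

\begin{definition}\label{protocol}
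A protocol performs a sequence of operations of three kinds.
\begin{itemize}
\item Query $a$: the owner of $a$ chooses $x$ and observes $f_a(x)$ and $\nabla f_a(x)$.
\item Send over $(u,w)\in\mathcal E$: node $u$ chooses a message of any size, and $w$ observes it.
\item Output at $u$: node $u$ chooses a point $\hat x$, and the run ends.
\end{itemize}
The list of the labels $a$, $(u,w)$, $u$ of the operations is the schedule, and its price is the sum of the prices of its queries and transmissions. Each choice of a node is a measurable function of a shared random seed, the schedule so far, and that node's observations. The next label may depend on the seed and on the observations of all nodes. The number of operations has a finite bound, which does not depend on $d$ or on the functions and is otherwise arbitrary.

A protocol is $\epsilon$-accurate if $\E\|\nabla f(\hat x)\|^2\le\epsilon$ on every instance satisfying Assumption \ref{ass}. The infimum, over such protocols, of the worst-case expected price is denoted by $\OPT$.
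\end{definition}

Write $K=L\Delta/\epsilon$, and define, for real $J\ge1$,
\[
\Lambda(J)=\min_{o\in\mathcal V}\Big\{I_o+\sup_{1\le t\le J}t\,P_o(t/J)\Big\},\qquad
\kappa=\kappa(\pi)=\min_{o\in\mathcal V}\ \sup_{0<\delta\le1}\delta P_o(\delta).
\]

\begin{theorem}\label{main}
There is an absolute constant $\gamma\in(0,1)$ such that the following holds for every network, all sample sizes and all prices. If $\gamma K\ge\lambda$, then
\begin{equation}\label{allK}
\frac{\Lambda(\gamma K/\lambda)}{43\lambda}\le\OPT\le2(H+1)\,\Lambda(5HK).
\end{equation}
If moreover $\gamma K\ge2\lambda/\mu_*$, then
\begin{equation}\label{largeK}
\frac{\gamma}{43\lambda^2}\,\kappa\,\frac{L\Delta}{\epsilon}\le\OPT\le20H(H+1)\,\kappa\,\frac{L\Delta}{\epsilon}.
\end{equation}
With a best hub, cheapest polls and $N=\lceil4K\rceil$, Algorithm \ref{alg} is $\epsilon$-accurate and meets the upper bounds in every run.
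\end{theorem}

\begin{remark}
Up to logarithms, the theorem says that one must pay for one full gradient and, for each $t$, be able to afford $t$ polls of accuracy $t/K$. This is also enough. The logarithmic factors do not depend on $\epsilon$, on the prices or on the number of relays.
\end{remark}

\begin{corollary}\label{region}
Let $\gamma K\ge2\lambda/\mu_*$. Call a positive vector $b$, indexed by links and samples, attainable if some $\epsilon$-accurate protocol uses each link or sample $j$ at most $b_j$ times in expectation on every instance.
\begin{itemize}
\item[(1)] If $b$ is attainable, then $\langle\pi,b\rangle\ge\gamma\kappa(\pi)K/(43\lambda^2)$ for all $\pi\ge0$.
\item[(2)] If $\langle\pi,b\rangle\ge40H(H+1)\kappa(\pi)K$ for all $\pi\ge0$, then $b$ is attainable.
\item[(3)] Reversing all links changes $\OPT$ by a factor at most $\mathcal O(\lambda^2H^2)$.
\end{itemize}
\end{corollary}

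\begin{corollary}\label{counts}
Let $K\ge1$, and suppose that $\mathcal G$ has no relays and has directed hop diameter $D$. Algorithm \ref{alg} can be made $\epsilon$-accurate with
\[
\mathcal O\big(n+H^2\sqrt{nD}\,K\big)\ \text{transmissions}\quad\text{and}\quad\mathcal O\big(M+H^2\sqrt M\,K\big)\ \text{gradients}
\]
in the same run. If $\mathcal G$ supports a doubly stochastic matrix $W$ with $\rho=\|W-\mathbf 1\mathbf 1^\top/n\|<1$, then $D\le1+\ln n/(1-\rho)$.
\end{corollary}

The last result shows that $\kappa$ depends on more than the usual connectivity parameters. Section \ref{example} defines a priced network $\mathcal G_\sigma$ with $n=q^2$ agents for each permutation $\sigma$ of the agents. The distances and minimum cuts between agents do not depend on $\sigma$. Neither do the isomorphism types of the downlink and of the uplink.

\begin{theorem}\label{gap}
Let $q\ge4$.
\begin{itemize}
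\item[(1)] The network $\mathcal G_{\rm id}$ has $\kappa\le8$. If only polls with nonnegative weights are admitted, this quantity becomes $\Omega(n^{1/4})$.
\item[(2)] For some $\sigma$, the network $\mathcal G_\sigma$ has $\kappa=\Omega(n^{1/8}/\sqrt{\log n})$.
\end{itemize}
Hence, in the range of \eqref{largeK}, $\OPT$ is $\widetilde{\mathcal O}(K)$ on the first network and $\widetilde\Omega(n^{1/8}K)$ on the second.
\end{theorem}

\section{Theoretical Analysis}\label{analysis}
We first analyze the algorithm. The lower bound then takes four steps. (1) An accurate protocol yields a cheap schedule for a combinatorial task. (2) Such schedules force the existence of a well-placed hub. (3) They contain cheap informative sets of samples for that hub. (4) These sets are turned into polls by duality.

\subsection{The upper bound}
\begin{proposition}\label{upper}
Let $K\ge1$ and $N=\lceil4K\rceil$. Algorithm \ref{alg} is $\epsilon$-accurate. With a best hub and cheapest polls, its price is at most $2(H+1)\Lambda(5HK)$.
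\end{proposition}
\begin{proof}
Put $d_s=\E\|x^{s+1}-x^s\|^2$. For $j$ with $h=h(j)<2^H$, let
\[
\xi^j=\sum_a(\theta^j_a-\mu_a)\big(\nabla f_a(x^j)-\nabla f_a(x^{j-h})\big).
\]
The gradient differences have norm at most $L\|x^j-x^{j-h}\|$, and $\theta^j$ is independent of them. Hence
\begin{equation}\label{xi}
\E\|\xi^j\|^2\le\delta_h^2L^2h\sum_{s=j-h}^{j-1}d_s.
\end{equation}
Unless $k$ is a multiple of $2^H$, passing from $k$ to $k-h(k)$ clears the lowest nonzero binary digit of $k$. So $g^k-\nabla f(x^k)$ is the sum of the vectors $\xi^{h\lfloor k/h\rfloor}$ over the powers $h<2^H$ in the binary expansion of $k$. This sum has at most $H$ terms.

An index $j$ with $h(j)=h$ occurs for at most $h$ values of $k$. For fixed $h$, the ranges of summation in \eqref{xi} are disjoint. Therefore
\begin{equation}\label{err}
\sum_{k<N}\E\|g^k-\nabla f(x^k)\|^2\le H\sum_{h=1,2,4,\dots,2^{H-1}}h^2\delta_h^2L^2\sum_{s<N}d_s=L^2\sum_{s<N}d_s.
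\end{equation}
Smoothness of $f$ and the identity $2\langle p,g\rangle=\|p\|^2+\|g\|^2-\|g-p\|^2$ give
\[
f(x^{k+1})\le f(x^k)-\frac{\|\nabla f(x^k)\|^2}{4L}-\frac L2\|x^{k+1}-x^k\|^2+\frac{\|g^k-\nabla f(x^k)\|^2}{4L}.
\]
Summing and using \eqref{err}, we get $\sum_{k<N}\E\|\nabla f(x^k)\|^2\le4L\Delta\le N\epsilon$.

By Remark \ref{impl}, an iteration $k\ge1$ with $h(k)=h$ costs at most $2P_o(\delta_h)$. For $h=2^H$ this uses \eqref{exact}. Such iterations occur only if $h\le N\le5K$, and there are at most $t=5K/h$ of them. Here $1\le t\le5HK$ and $\delta_h=t/(5HK)$. Adding the $H+1$ levels and $I_o$ proves the bound on the price.
\end{proof}

\subsection{From protocols to schedules}
Fix an $\epsilon$-accurate protocol whose expected price is at most $\Gamma$ on every instance.

For a family $v$, let $\Pi_A$ be the orthogonal projection onto the span of $\{v_a:a\in A\}$. If $\bar v\ne0$, we say that $A$ \emph{reveals} $v$ when
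\[
\|\Pi_A\bar v\|^2>\tfrac12\|\bar v\|^2.
\]
This property is preserved when $A$ is enlarged or $v$ is rescaled.

Given families $v^1,\dots,v^T$ and a schedule, we attach sets $A_0(u),\dots,A_T(u)\subseteq\cS$ to every node $u$. Node $u$ has \emph{solved stage $0$} if $A_0(u)=\cS$, and has \emph{solved stage $t\ge1$} if $A_t(u)$ reveals $v^t$. The sets start empty and evolve as follows.
\begin{itemize}
\item A query of $a$ by its owner $u$ adds $a$ to $A_0(u)$. It also adds $a$ to $A_t(u)$ for each $t\ge1$ such that $u$ had solved stage $t-1$ before the query.
\item A transmission over $(u,w)$ replaces $A_t(w)$ by $A_t(w)\cup A_t(u)$ for all $t$.
\end{itemize}

\begin{proposition}\label{chain}
There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $v^1,\dots,v^T$ be unit families with $\|\bar v^t\|\ge\delta$, where $1\le T\le24\gamma\delta K$. Then there is a schedule of price at most $2\Gamma$ in which some node solves stage $T$.
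\end{proposition}
\begin{proof}
See Section \ref{app}.
\end{proof}

In such a schedule, let $\tau_t$ be the first time at which some node has solved stage $t$. For $t\ge1$, all sets $A_t(u)$ are empty up to and including time $\tau_{t-1}$. Thus $\tau_0<\tau_1<\dots<\tau_T$. Induction on the operations gives the following fact.
\begin{quote}
$(*)$ If $t\ge1$ and $a\in A_t(u)$ at time $\tau$, then $a$ was queried during $(\tau_{t-1},\tau]$, its owner has solved stage $t-1$, and the links used during $(\tau_{t-1},\tau]$ contain a path from this owner to $u$.
\end{quote}
We shall build the sequence $v^1,\dots,v^T$ by repeating one block of families $B$ times. The \emph{window} of a block consisting of the stages $s+1,\dots,t$ is the time interval $(\tau_s,\tau_t]$. The windows are disjoint, so one of them has price at most $2\Gamma/B$.

For a nonempty set $X$ of agents, let $v^X$ be the family that equals a fixed unit vector on the samples owned in $X$ and is zero elsewhere. Its mean has norm $|X|/n$. A set reveals $v^X$ exactly when it contains a sample owned in $X$.

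From now on assume $J:=\gamma K/\lambda\ge1$, and put $r=4\Gamma/J$.

\subsection{Finding the hub}
\begin{lemma}\label{close}
If $X,Y$ are sets of at least $n/12$ agents each, then $\dist(i,i')\le r/\lambda$ for some $i\in X$ and $i'\in Y$.
\end{lemma}
\begin{proof}
Repeat the block $(v^X,v^Y)$ a total of $B=\lfloor\lambda J\rfloor$ times. Since $2B\le2\gamma K$, Proposition \ref{chain} applies with $\delta=1/12$. Some window has price at most $2\Gamma/B\le r/\lambda$. By $(*)$, at the end of this window some agent $i'\in Y$ has solved the first stage of the block. By $(*)$ again, the links of the window contain a path from $X$ to $i'$.
\end{proof}

The next proof is a region-growing argument in the style of \cite{lr}.

\begin{lemma}\label{hub}
There is an agent $o$ such that each of the sets of agents
\[
X^+=\{i:\dist(o,i)\le r\},\qquad X^-=\{i:\dist(i,o)\le r\}
\]
has at least $n/12$ elements. Moreover, $I_o\le6\Gamma$.
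\end{lemma}
\begin{proof}
Suppose there is no such agent. Then at least $n/2$ agents fail the first requirement, or at least $n/2$ fail the second. The conclusion of Lemma \ref{close} is unchanged by reversing distances, so it suffices to treat the first case. Let $Z$ be the set of the failing agents.

While $Z$ is nonempty, pick $i\in Z$ and let $Z_j=\{i'\in Z:\dist(i,i')\le jr/\lambda\}$. Since $|Z_0|\ge1$ and $2^\lambda>n$, there is $j<\lambda$ with $|Z_{j+1}|\le2|Z_j|$. Record $Z_j$ as a core and delete $Z_{j+1}$ from $Z$.

The cores are disjoint and have total size at least $n/4$. Each has size less than $n/12$. By the triangle inequality, the distance from a core to any later core exceeds $r/\lambda$. Let $X$ be the union of the shortest initial sequence of cores with total size at least $n/12$, and let $Y$ be the union of the others. Then $|X|<n/6$ and $|Y|>n/12$, which contradicts Lemma \ref{close}.

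For the last claim, apply Proposition \ref{chain} with $T=1$, $v^1=v^{X^-}$ and $\delta=1/12$. By $(*)$, some $w\in X^-$ solves stage $0$. So the schedule queries every sample, and its links contain paths from all agents to $w$. Adding a path from $w$ to $o$ gives $I_o\le2\Gamma+r\le6\Gamma$.
\end{proof}

\subsection{Extracting a revealing set}
A protocol need not have a hub. The agents that contribute to one stage may have been informed from many different places, and in a directed network the routes from those places cannot be run backwards. The next lemma finds, within $\lambda$ consecutive stages, a point at which $\lambda$ places suffice.

\begin{lemma}\label{extract}
Let $o$ be as in Lemma \ref{hub}. Every unit family $v$ with $\delta:=\|\bar v\|\ge1/J$ is revealed by a set $A$ with $\varphi_o(A)\le(\lambda+3)r/\delta$.
\end{lemma}
\begin{proof}
Consider the block
\[
\big(v^{X^+},\ \underbrace{v,\dots,v}_{\lambda},\ v^{X^-}\big),
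\]
and number its positions $0,\dots,\lambda+1$. Repeat it $B=\lfloor\delta J\rfloor$ times. All means have norm at least $\delta/12$. Since $\lambda\ge2$, the number of stages is at most $2\lambda\delta J=24\gamma(\delta/12)K$. Proposition \ref{chain} therefore gives a window of price at most $2\Gamma/B\le r/\delta$.

Let $F$ be the set of links used in this window. Let $V_j$ be the set of agents that have solved the stage in position $j$ of its block by the end of the window. For an agent $i$, let $R(i)$ be the set of agents in $X^+$ that reach $i$ through $F$. Fact $(*)$ gives three statements.
\begin{itemize}
\item[(a)] If $i\in V_0$, then $R(i)\ne\emptyset$.
\item[(b)] If $i\in V_j$ with $1\le j\le\lambda$, then some set $A(i,j)$ of samples queried in the window reveals $v$, and all its owners lie in $V_{j-1}$ and reach $i$ through $F$.
\item[(c)] Some $w\in X^-$ lies in $V_\lambda$.
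\end{itemize}
Each owner $i'$ in (b) has $R(i')\subseteq R(i)$. By induction, $R(i)\ne\emptyset$ for all $i\in V_0\cup\dots\cup V_\lambda$.

Start at $(i,j)=(w,\lambda)$. If some owner $i'$ of $A(i,j)$ has $|R(i')|\le|R(i)|/2$, move to $(i',j-1)$ and repeat. After $\lambda$ moves we would have $|R(i)|\le n/2^\lambda<1$, which is impossible. So the process stops at a pair $(i,j)$ with $j\ge1$. Put $A=A(i,j)$.

Every owner of $A$ is reached through $F$ from more than half of $R(i)$. By averaging, for any nonempty set of these owners, some element of $R(i)$ reaches more than half of that set. Choosing greedily, we find at most $\lambda$ elements of $R(i)$ that together reach all the owners. They lie in $X^+$. Hence $o$ reaches all the owners through links of total price at most $\pi(F)+\lambda r$.

In the other direction, the owners reach $i$ through $F$, the agent $i$ reaches $w$ through $F$, and $\dist(w,o)\le r$. Consequently
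\[
\varphi_o(A)\le\pi(A)+2\pi(F)+(\lambda+1)r\le\frac{2r}{\delta}+(\lambda+1)r\le\frac{(\lambda+3)r}{\delta}.\qedhere
\]
\end{proof}

\subsection{From revealing sets to polls}
\begin{proposition}\label{polls}
For the hub of Lemma \ref{hub} and every $\delta\in[1/J,1]$, we have $P_o(\delta)\le4(\lambda+3)r/\delta$.
\end{proposition}
\begin{proof}
First fix a unit family $v$, and start with $A=\emptyset$. The vectors $v'_a=(I-\Pi_A)v_a$ form a unit family with mean $\bar v'=(I-\Pi_A)\bar v$. While $\|\bar v'\|\ge\delta$, add to $A$ the set that Lemma \ref{extract} provides for $v'$.

The new span is the orthogonal sum of the old span and the span of the added vectors $v'_a$. So each step divides $\|\bar v'\|$ by more than $\sqrt2$. It increases $\varphi_o(A)$ by at most $(\lambda+3)r/\|\bar v'\|$. At termination,
\[
\|(I-\Pi_A)\bar v\|<\delta,\qquad
\varphi_o(A)\le\frac{(\lambda+3)r}{\delta}\sum_{j\ge0}2^{-j/2}\le\frac{4(\lambda+3)r}{\delta}=:C.
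\]

It remains to remove the dependence of $A$ on $v$. The Gram matrices of unit families form the compact convex set
\[
\mathcal K=\{G\succeq0:G_{aa}\le1\text{ for all }a\}.
\]
We have shown that each $G\in\mathcal K$ admits a vector $\theta$ with $\varphi_o(\supp\theta)\le C$ and $(\theta-\mu)^\top G(\theta-\mu)<\delta^2$. The last condition is open in $G$, so finitely many vectors $\theta$ serve all of $\mathcal K$. Proposition \ref{facts}(1) gives a distribution on these vectors with
\[
\max_{G\in\mathcal K}\E\,(\theta-\mu)^\top G(\theta-\mu)\le\delta^2.
\]
This is a poll of accuracy $\delta$ and price at most $C$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}:}
\begin{proof}
The upper bound in \eqref{allK} is Proposition \ref{upper}. For $1\le t\le J$, Proposition \ref{polls} gives
\[
tP_o(t/J)\le4(\lambda+3)rJ=16(\lambda+3)\Gamma.
\]
With Lemma \ref{hub}, we obtain $\Lambda(J)\le(16\lambda+54)\Gamma\le43\lambda\Gamma$. Taking the infimum over protocols proves the lower bound.

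Now let $J'\ge2/\mu_*$, and put $\kappa_o=\sup_\delta\delta P_o(\delta)$ for any node $o$. By \eqref{exact}, $P_o$ is constant on $(0,\mu_*)$. Hence $\sup_{1\le t\le J'}tP_o(t/J')=\kappa_oJ'$, and $I_o\le\varphi_o(\cS)\le\kappa_o/\mu_*\le\kappa_oJ'$. Thus $\kappa J'\le\Lambda(J')\le2\kappa J'$, and \eqref{largeK} follows from \eqref{allK}.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{region}:}
\begin{proof}
Part (1) follows from $\OPT\le\langle\pi,b\rangle$.

For (2), note that the expected usage vector of Algorithm \ref{alg} depends on the hub, polls and trees, but not on the instance. Let $\mathcal U$ be the set of vectors that dominate a convex combination of such usage vectors. The set $\mathcal U$ is convex and closed upwards. Its positive members are attainable, by choosing the configuration at random before the run. If $b\notin\mathcal U$, separation gives a nonzero $\pi\ge0$ with
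\[
\langle\pi,b\rangle\le\inf_{b'\in\mathcal U}\langle\pi,b'\rangle\le20H(H+1)\kappa(\pi)K\le\tfrac12\langle\pi,b\rangle.
\]
This is impossible because $\langle\pi,b\rangle>0$.

For (3), reversal exchanges $F^+$ and $F^-$. It therefore preserves $\varphi_o$ and $\kappa$, and \eqref{largeK} applies to both networks.
\end{proof}

\noindent\textbf{Proof of Corollary \ref{counts}:}
\begin{proof}
The average of $s=\lceil\delta^{-2}\rceil\le2\delta^{-2}$ independent draws from $\mu$ is a poll of accuracy $\delta$. It involves at most $\min\{M,s\}\le\sqrt{2M}/\delta$ samples. Shortest-path trees in the hop metric serve it with at most $2\min\{n,sD\}\le2\sqrt{2nD}/\delta$ links. The same bounds hold for the exact iterations, since there $1/\delta_h\ge M\ge n$. Level $h$ is used at most $N/h$ times after iteration $0$, and $1/\delta_h=hH$. Summing over the $H+1$ levels gives both counts.

Finally, if $k>\ln n/(1-\rho)$, then $\|W^k-\mathbf 1\mathbf 1^\top/n\|\le\rho^k<1/n$. So all entries of $W^k$ are positive, and $D\le k$.
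\end{proof}

\section{Two Directed Networks}\label{example}
The agents are the $n=q^2$ cells of a $q\times q$ grid. Each holds one sample, and gradients are free. The $2q$ rows and columns are called \emph{down-lines}. Their preimages under a permutation $\sigma$ of the cells are called \emph{up-lines}. The network $\mathcal G_\sigma$ has a server and one relay for each down-line and each up-line; these nodes hold no data.
\begin{itemize}
\item The server has a link of price $1$ to each down-relay, which has free links to the agents on its line.
\item Each agent has free links to the relays of its two up-lines, and each up-relay has a link of price $1$ to the server.
\end{itemize}

\begin{remark}
For every $\sigma$, any two agents are at distance $2$. Give the priced links capacity $1$ and the free links infinite capacity. Then the minimum cut from any agent to any other is $2$. Moreover, every set $X$ of agents can receive from the server, and send to it, a flow of at least $2\sqrt{|X|}$, since a set of $|X|$ cells meets at least that many rows and columns in total. Taken separately, the downlink and the uplink are the same for all $\sigma$ up to renaming the agents. So no condition that examines the two directions separately can distinguish the networks of Theorem \ref{gap}.
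\end{remark}

\noindent\textbf{Proof of Theorem \ref{gap}:}
\begin{proof}
\emph{A signed poll for $\sigma={\rm id}$.} We use a randomized form of the Boolean sum of \cite{gordon}. Let $v_{i\cdot}$ and $v_{\cdot j}$ be the row and column means of a unit family. Draw rows $i_1,\dots,i_B$ and columns $j_1,\dots,j_B$ independently and uniformly, and estimate $\bar v$ by
\[
\frac1B\sum_sv_{i_s\cdot}+\frac1B\sum_tv_{\cdot j_t}-\frac1{B^2}\sum_{s,t}v_{i_sj_t}.
\]
The error is $-B^{-2}\sum_{s,t}w_{i_sj_t}$, where $w_{ij}=v_{ij}-v_{i\cdot}-v_{\cdot j}+\bar v$. The array $w$ has zero row and column means, so the $B^2$ terms are pairwise orthogonal in expectation. It is an orthogonal projection of the array $v$, so its mean squared norm is at most $1$. The poll thus has accuracy $1/B$. With the server as hub, its price is at most $4B$. Taking $B=\lceil1/\delta\rceil$ gives $\kappa\le8$.

\emph{A test family.} Let $\sigma$ and the hub $o$ be arbitrary. Let $\theta$ have support $A$ with $\varphi_o(A)\le b-1$, where $b\le q/2$ is a positive integer. Every agent of $A$ other than $o$ is reached through a down-relay, which is either $o$ or is entered by its priced link. So $A$ is covered by a set $\mathcal L$ of $b$ down-lines. In the same way, $A$ is covered by $b$ up-lines. Let $A_2$ consist of the agents of $A$ that lie on two lines of $\mathcal L$.

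Take orthonormal vectors: $e$, one vector $e_\ell$ for each down-line $\ell$, and one vector $e_p$ for each agent $p$. Put
\[
v_p=\tfrac12\big(e+e_{{\rm row}(p)}+e_{{\rm col}(p)}+e_p\big).
\]
The error $\eta=\|\sum_p\theta_pv_p-\bar v\|$ satisfies
\[
4\eta^2=(\theta(A)-1)^2+\sum_\ell\Big(\theta(\ell)-\frac1q\Big)^2+\sum_p\Big(\theta_p-\frac1n\Big)^2.
\]
Since $\theta(A)=\sum_{\ell\in\mathcal L}\theta(\ell)-\theta(A_2)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{test}
1-2\eta\le\frac bq+2\eta\sqrt b-\theta(A_2),\qquad-\theta(A_2)\le2\eta\sqrt{|A_2|}.
\end{equation}

\emph{Nonnegative weights.} If $\theta\ge0$, the first inequality in \eqref{test} gives $\eta\ge1/(8\sqrt b)$. Prices are integers, so every nonnegative poll of accuracy $\delta<1/(8\sqrt b)$ has price at least $b$. Taking $b=\lfloor q/2\rfloor$ gives the lower bound $\sqrt b/8=\Omega(n^{1/4})$. This completes (1).

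\emph{A random permutation.} Let $b=\lfloor\sqrt q\rfloor$ and $k=\lceil3b\log_2(2q)\rceil$, and choose $\sigma$ uniformly. Fix $b$ down-lines and the labels of $b$ up-lines. The down-lines have at most $b^2/4$ crossings. Any $k$ given cells all lie on the chosen up-lines with probability at most $(b/q)^k$. So the probability that at least $k$ crossings lie on them is at most
\[
\Big(\frac{3b^2}{4k}\cdot\frac bq\Big)^k\le2^{-k}\le(2q)^{-3b}.
\]
There are at most $(2q)^{2b}$ choices of lines. Hence, for some $\sigma$, every set $A$ as above has $|A_2|<k$.

For this $\sigma$, \eqref{test} gives $\frac12\le2\eta(1+\sqrt b+\sqrt k)$, and so $\eta\ge1/(12\sqrt k)$. Thus $P_o(\delta)\ge b$ for every hub and every $\delta<1/(12\sqrt k)$. We conclude that $\kappa\ge b/(12\sqrt k)=\Omega(n^{1/8}/\sqrt{\log n})$.
\end{proof}

\section{Conclusion}\label{concl}
On every strongly connected directed network, the joint cost of communication and computation in smooth non-convex finite-sum optimization is determined, up to logarithmic factors, by the cost of linear polls. Nested snapshots turn optimal polls into a near-optimal algorithm. On directed networks these polls may need negative weights, which mini-batching and importance sampling do not provide.

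The result concerns total resource use, not the number of rounds. The algorithm needs to know the network, and we do not claim that optimal polls can be computed efficiently. The lower bound uses a dimension that grows with the bound on the number of operations. Removing the logarithmic factors remains open.

\section{Appendix: Proof of Proposition \ref{chain}}\label{app}
\subsection{The instance}
Scale the families down so that $\|\bar v^t\|=\delta\le1$ for all $t$. For stage $0$, use the family
\[
v^0_a=\frac{\delta}{\mu_a}\Big(M^{-3/2}\mathbf 1+\omega\big(e_a-\mathbf 1/M\big)\Big)\in\R^M,
\]
which need not be a unit family. Its mean $\delta\mathbf 1/\sqrt M$ has norm $\delta$. For $A\ne\cS$, the vectors $e_a-\mathbf 1/M$ with $a\in A$ are linearly independent and orthogonal to $\mathbf 1$. Hence $\Pi_A\bar v^0\to0$ as $\omega\to\infty$. Fix $\omega$ so large that only $\cS$ reveals $v^0$. Then, for every $t\ge0$, node $u$ has solved stage $t$ exactly when $A_t(u)$ reveals $v^t$.

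Let $U_0,\dots,U_T:\R^M\to\R^{d'}$ be independent uniformly random linear isometries. For $x=(x_0,\dots,x_T)\in\R^{(T+1)d'}$ put
\[
z_t=\frac{U_t\bar v^t}{\delta},\qquad s_t=\sqrt{1+\|x_t\|^2},\qquad y_t=\frac{x_t}{s_t},\qquad\alpha_t=\langle z_t,y_t\rangle.
\]
Then $\|z_t\|=1$ and $|\alpha_t|<1$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,3/4]$ and $1$ on $[4/5,\infty)$. Define
\begin{equation}\label{Fa}
F_a(x)=\frac{\delta\|x\|^2}{40}-\frac3{20}\langle U_0v^0_a,x_0\rangle-\sum_{t=1}^T\Psi(\alpha_{t-1})\big(\delta+\langle U_tv^t_a,y_t\rangle\big).
\end{equation}
Then $\sum_a\mu_aF_a=\delta\Phi$, where
\[
\Phi(x)=\frac{\|x\|^2}{40}-\frac3{20}\langle z_0,x_0\rangle-\sum_{t=1}^T\Psi(\alpha_{t-1})(1+\alpha_t).
\]
We have $\Phi(0)=0$ and $\Phi\ge-9/40-2T\ge-3T$.

The first and second derivatives of the map $x_t\mapsto y_t$ have norms at most $1$ and $6$. So each term of the sum in \eqref{Fa} has a Hessian bounded by an absolute constant. The terms with even $t$ involve disjoint blocks of variables, and so do those with odd $t$. The family $v^0$ enters the Hessian only through the unit vector $z_0$. Hence every $\nabla F_a$ is $L_0$-Lipschitz for an absolute constant $L_0\ge1$.

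\subsection{The gradient is large before the last stage}
We claim that
\begin{equation}\label{large}
\alpha_T<4/5\quad\Longrightarrow\quad\|\nabla\Phi(x)\|\ge1/200.
\end{equation}
Let $t$ be the least index with $\alpha_t<4/5$, and drop the subscript $t$. Since $\nabla_{x_t}\alpha=(z-\alpha y)/s$, the block $g=\nabla_{x_t}\Phi$ is
\[
g=\frac{sy}{20}-\beta\,\frac{z-\alpha y}{s}\quad\text{if }t\ge1,\qquad
g=\frac{sy-3z}{20}-\beta\,\frac{z-\alpha y}{s}\quad\text{if }t=0.
\]
For $t\ge1$ we have $\beta=1+\Psi'(\alpha)(1+\alpha_{t+1})\ge1$, where the second term is absent if $t=T$. For $t=0$ we have $\beta=\Psi'(\alpha)(1+\alpha_1)\ge0$.

Note that $\|y\|^2=1-s^{-2}$, so $\chi:=1-\alpha^2-s^{-2}\ge0$. Also $\langle z-\alpha y,z\rangle=1-\alpha^2\ge s^{-2}$ and $\langle z-\alpha y,y\rangle=\alpha s^{-2}$. The vector $\zeta=(1-\alpha^2)y-\alpha s^{-2}z$ satisfies
\[
\langle y,\zeta\rangle=\chi,\qquad\langle z,\zeta\rangle=\alpha\chi,\qquad\langle z-\alpha y,\zeta\rangle=0,\qquad\|\zeta\|^2=\chi(1-\alpha^2-\alpha^2s^{-2})\le1.
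\]
Let $s_*=2$ if $t\ge1$, and $s_*=3$ if $t=0$. There are three cases.
\begin{itemize}
\item If $s\le s_*$, then $\langle g,z\rangle\le s\alpha/20-s^{-3}\le-0.045$ for $t\ge1$, and $\langle g,z\rangle\le(s\alpha-3)/20\le-0.03$ for $t=0$.
\item If $s>s_*$ and $\alpha\le0$, then $\langle g,y\rangle\ge(s-1/s)/20\ge0.075$.
\item If $s>s_*$ and $0<\alpha<4/5$, then $\langle g,\zeta\rangle=s\chi/20\ge0.011$ for $t\ge1$, and $\langle g,\zeta\rangle=(s-3\alpha)\chi/20\ge0.007$ for $t=0$.
\end{itemize}
The vectors $z,y,\zeta$ have norm at most $1$, so \eqref{large} follows.

Now set
\[
f_a(x)=\frac{L\nu^2}{L_0}F_a(x/\nu),\qquad\nu=\frac{400L_0\sqrt\epsilon}{L\delta},\qquad\gamma=\frac1{24\cdot480000\,L_0}.
\]
Each $\nabla f_a$ is $L$-Lipschitz, and
\[
f(0)-\inf f\le\frac{3T\delta L\nu^2}{L_0}=\frac{480000\,L_0T\epsilon}{L\delta}\le\Delta.
\]
So Assumption \ref{ass} holds. Below, $y_t$ and $\alpha_t$ are evaluated at $x/\nu$. By \eqref{large}, $\|\nabla f(x)\|\ge2\sqrt\epsilon$ whenever $\alpha_T<4/5$.

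Run the protocol on this random instance. By Markov's inequality, the output has $\alpha_T<4/5$ with probability at most $1/4$, and the price exceeds $2\Gamma$ with probability at most $1/2$. Therefore
\begin{equation}\label{good}
\mathbb P\big(\text{the price is at most }2\Gamma\text{ and the output has }\alpha_T\ge4/5\big)\ge1/4.
\end{equation}

\subsection{Unsolved stages stay hidden}
Let $Q$ bound the number of operations. Fix any schedule of length at most $Q$. It determines all the sets $A_t(u)$ at all times. The \emph{forced run} applies the rules of the nodes along this schedule, whether or not the protocol would select it. Rules are extended arbitrarily to inputs on which they are undefined. The \emph{truncated run} does the same with one change: in answering a query of node $u$, it deletes from the sum in \eqref{Fa} every term $t$ for which $u$ had not solved stage $t-1$ before the query.

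In the truncated run, the observations of a node $u$ are at all times a function of
\begin{equation}\label{know}
\text{the seed},\qquad U_tv^t_a\ \ (0\le t\le T,\ a\in A_t(u)),\qquad U_t\ \ (t\text{ solved by }u).
\end{equation}
This follows by induction on the operations. A message depends only on the sender's list \eqref{know}, which becomes part of the receiver's list. A truncated answer for sample $a$ depends on the query point, on $U_0v^0_a$, and on $z_{t-1}$ and $U_tv^t_a$ for those $t$ whose preceding stage was solved. All of these are determined by the list after the query.

Consider a query point or output chosen by $u$ in the truncated run, and a stage $t$ that $u$ has not solved at that moment. Let $\Pi$ be the projection onto the span of $\{v^t_a:a\in A_t(u)\}$. Then $\|\Pi\bar v^t\|\le\delta/\sqrt2$, and the list \eqref{know} involves $U_t$ only through its restriction to that span. By Proposition \ref{facts}(2), except with probability $625/(d'-M)$,
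\begin{equation}\label{hidden}
\alpha_t=\Big\langle\frac{U_t\Pi\bar v^t}{\delta},y_t\Big\rangle+\Big\langle\frac{U_t(I-\Pi)\bar v^t}{\delta},y_t\Big\rangle\le\frac1{\sqrt2}+\frac1{25}<\frac34.
\end{equation}
The numbers of schedules, operations and stages are finite and do not depend on $d'$. For large $d'$, therefore, \eqref{hidden} holds for all of them at once with probability at least $7/8$.

On this event, every deleted term vanishes in a neighborhood of the query point. By induction, the truncated and forced runs then coincide for every schedule. The actual run is the forced run of its own schedule, so \eqref{hidden} holds in the actual run as well.

This event intersects the event in \eqref{good}. In the intersection, the schedule has price at most $2\Gamma$ and the output has $\alpha_T\ge4/5$. By \eqref{hidden}, the output node has solved stage $T$. \hfill$\square$

\end{document}
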